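# The Largest Bias That Unmeasured Between-Cluster Confounding Can Cause in Random-Intercept Linear Mixed Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear mixed models (LMM) are often fitted to clustered observational data in which some confounders are unmeasured. Li, Lee, Port and Robinson derived the asymptotic bias of LMM, fixed effect (FE), ordinary least squares (OLS) and instrumental variable estimators for clusters of equal size. Their LMM formula contains two undetermined variance limits. We determine these limits for maximum likelihood and restricted maximum likelihood fits of a random-intercept model, allowing non-normal errors and unequal, non-informative cluster sizes.

We then maximize the bias over between-cluster confounders of unlimited strength, holding fixed the within-cluster model and the ratio $\lambda$ of between- to within-cluster exposure variance. For clusters of size $n\ge2$ and $\lambda\le27(n-1)/\{4(n+1)\}$, the largest standardized difference between the LMM and FE limits is exactly $[\lambda/\{4(n-1)-\lambda\}]^{1/2}$. We also give the exact value for unequal sizes in the corresponding range of $\lambda$, and for equal sizes at every $\lambda$. Equal sizes are least favorable. As the mean size $\mu$ grows, the two limits agree uniformly over confounders if and only if $\log(1+\lambda)=o(\mu)$.

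Finally, under rank conditions alone, we find the exact range of LMM estimates that cluster-level shifts of the outcome can produce in a given sample.

## 1. Introduction

Observational studies of treatment dose often enroll patients through hospitals or physician practices. Unrecorded features of the patient and of the practice may both influence dose and outcome, and statistical methods differ in their sensitivity to these two kinds of confounding.

Li et al. [1] quantified the differences for preference-based instrumental variable analysis (IVA), OLS, FE and LMM. Three of their four bias formulae are explicit. The LMM formula is written in terms of the limits $\sigma_{de}^2$ and $\sigma_{\chi e}^2$ of the estimated variance components. These limits are assumed to exist and to be positive and bounded, and the LMM is then found to agree with FE in large clusters.

The fitted variance components themselves respond to confounding. A between-cluster confounder moves the between-cluster slope, but it can also inflate the fitted intercept variance, which lowers the weight on that slope. Yoon and Welsh [2] showed that the fit can even jump between local maxima as an explanatory variable becomes more strongly clustered. A formula with unspecified variance limits therefore cannot tell us how large the bias can be.

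In this study, we aim to:

- (a) determine the LMM limit in the linear model of [1], without normality or equal cluster sizes (Theorem 1);
- (b) quantify its largest bias over all between-cluster confounders in that model, for given exposure variances (Theorem 2); and
- (c) solve the corresponding problem in a finite sample, where covariates, cluster sizes and additive cluster-level confounders may depend on each other in any way (Theorem 3).

The main contributions are (b) and (c). Neither requires a bound on the strength of the between-cluster confounder. Proofs are in the Appendix.

## 2. Between- and Within-Cluster Confounders

We use the classification of [1, 3]. Subject $j=1,\dots,n_i$ of cluster $i=1,\dots,m$ has exposure $T_{ij}$, outcome $Y_{ij}$ and measured covariates $C_{ij}$, which include the intercept. Unmeasured between-cluster confounders $B_i$ are shared by all members of a cluster. Unmeasured within-cluster confounders $W_{ij}$ vary among them.

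Stacking the $N=\sum_i n_i$ subjects gives $Y$, $T$, $C$ and the $N\times p$ matrix $X=(T,C)$. Let $Z$ be the $N\times m$ matrix of cluster indicators, $V_\gamma=I+\gamma ZZ'$ and $\bar n=N/m$.

## 3. Methods

### 3.1 Preference-Based Instrumental Variable Approach

The first stage regresses $T$ on $(C,Z)$ by least squares. The second stage regresses $Y$ on the fitted exposure and $C$ by generalized least squares (GLS), with working covariance proportional to $V_{\hat\gamma_I}$. The exposure coefficient is $\hat\beta_I$.

### 3.2 Ordinary Least Squares and Fixed Effect Regression

The estimators $\hat\beta_O$ and $\hat\beta_F$ are the exposure coefficients in the least squares regressions of $Y$ on $X$ and on $(X,Z)$. Let $S$ be the residual sum of squares of the second regression.

We assume the following *rank conditions*: $X$ has full column rank, $T\notin\operatorname{col}(C,Z)$, $\operatorname{col}(Z)\not\subset\operatorname{col}(X)$, and $S>0$.

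### 3.3 Linear Mixed Model

The LMM has a normal random intercept with variance $\sigma_d^2$ and normal errors with variance $\sigma_\chi^2$. Put $\gamma=\sigma_d^2/\sigma_\chi^2$ and
$$Q(\gamma)=\min_\eta\,(Y-X\eta)'V_\gamma^{-1}(Y-X\eta).$$
With $M=I-X(X'X)^{-1}X'$, write $MZZ'M=\sum_{l=1}^r\xi_lo_lo_l'$, where $\xi_l>0$ and the $o_l$ are orthonormal. For maximum likelihood (ML) and restricted maximum likelihood (REML), define
$$\begin{aligned}
\text{ML:}\quad&N_*=N,&D(\gamma)&=\textstyle\prod_i(1+n_i\gamma)^{1/N_*};\\
\text{REML:}\quad&N_*=N-p,&D(\gamma)&=\textstyle\prod_l(1+\xi_l\gamma)^{1/N_*}.
\end{aligned}$$

In either case, maximizing the likelihood amounts to minimizing $Q(\gamma)D(\gamma)$ over $\gamma\ge0$ [4, 5]. A global minimizer $\hat\gamma$ exists because $Q\ge S$ and $D\to\infty$, and any one may be used. The estimator $\hat\beta_L$ is the GLS exposure coefficient at $\hat\gamma$. The variance estimates are $\hat\sigma_\chi^2=Q(\hat\gamma)/N_*$ and $\hat\sigma_d^2=\hat\gamma\hat\sigma_\chi^2$.

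## 4. Bias in the Presence of Unmeasured Confounders

### 4.1 True Models

The data-generating equations of [1] are
$$T_{ij}=C_{ij}'\alpha_c+t_i^b+t_{ij}^w,\qquad Y_{ij}=\beta T_{ij}+C_{ij}'\beta_c+u_i^b+u_{ij}^w,$$
where
$$\begin{aligned}
t_i^b&=a_{0i}+B_i'\alpha_b,&u_i^b&=b_{0i}+B_i'\beta_b,\\
t_{ij}^w&=W_{ij}'\alpha_w+\epsilon_{ij}^t,&u_{ij}^w&=W_{ij}'\beta_w+\epsilon_{ij}^y.
\end{aligned}$$
Here $a_{0i},b_{0i}$ are cluster-level errors and $\epsilon^t_{ij},\epsilon^y_{ij}$ are subject-level errors. Means are absorbed into the intercepts. We need only second moments.

**Assumption A.** Clusters are independent and identically distributed. Their size $n\ge1$ has mean $\mu\in(1,\infty)$, and $E\sum_jC_{ij}C_{ij}'$ is finite and nonsingular. Given a cluster's size and covariates, the pairs $(t_i^b,u_i^b)$ and $(t_{ij}^w,u_{ij}^w)$, $j\le n_i$, have mean zero and are uncorrelated with one another. Their conditional covariance matrices are constants $\Sigma_b$ and $\Sigma_w$, with $\Sigma_w$ nonsingular and $\operatorname{Var}(t_i^b)>0$.

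Define
$$\tau_b=\operatorname{Var}(t^b),\qquad\Delta_b=\operatorname{Cov}(t^b,u^b)/\tau_b,\qquad\omega_b=\operatorname{Var}(u^b-\Delta_bt^b),$$
and define $\tau_w,\Delta_w,\omega_w$ likewise. In the notation of [1],
$$\Delta_b=\frac{\alpha_b'V_b\beta_b}{\sigma_a^2+\alpha_b'V_b\alpha_b},\qquad\Delta_w=\frac{\alpha_w'V_w\beta_w}{\sigma_{\epsilon t}^2+\alpha_w'V_w\alpha_w}.$$
We standardize by
$$\kappa=\sqrt{\frac{\omega_w}{\tau_w}},\qquad\lambda=\frac{\tau_b}{\tau_w},\qquad d=\frac{\Delta_b-\Delta_w}{\kappa},\qquad s=\frac{\omega_b}{\omega_w},\qquad k=\mu-1.$$
Both $\kappa$ and $\lambda$ can be estimated without measuring any confounder. The first is the ratio of the FE residual standard deviation to the within-cluster standard deviation of the adjusted exposure. The intraclass correlation of the adjusted exposure is $\lambda/(1+\lambda)$.

### 4.2 Asymptotic Bias

All four biases have the form
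$$\operatorname{bias}(\theta)=\Delta_w+\frac{\lambda\theta}{1+\lambda\theta}(\Delta_b-\Delta_w)\tag{1}$$
for a suitable weight $\theta$. To identify the weights, put
$$w=\frac{n}{1+n\gamma},\qquad\vartheta(\gamma)=\frac{\mu}{Ew}-\gamma,\qquad\lambda_*=\frac{27(\mu-1)}{4(\mu+1)},$$
$$g(x)=\frac{s+\lambda(d-x)^2}{1+x^2},\qquad\ell(x)=\mu\log(1+x^2)+E\log\{1+ng(x)\}.\tag{2}$$
Expectations here are over the cluster size. Let $\mathcal X$ be the nonempty set of global minimizers of $\ell$.

**Theorem 1.** *Under Assumption A, the following hold, with limits taken almost surely as $m\to\infty$.*

*(a) $\hat\beta_F-\beta\to\operatorname{bias}(0)$ and $\hat\beta_O-\beta\to\operatorname{bias}(1)$. If $\hat\gamma_I$ converges almost surely to a finite constant, then $\hat\beta_I-\beta\to\operatorname{bias}\{Ew/E(w/n)\}$, with $w$ evaluated at that constant.*

*(b) For both ML and REML, the distance from $(\hat\beta_L-\beta,\hat\sigma_\chi^2,\hat\sigma_d^2)$ to the set of points*
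$$\big(\Delta_w+\kappa x,\ \ \omega_w(1+x^2),\ \ \omega_w\{s+\lambda(d-x)^2\}\big),\qquad x\in\mathcal X,$$
*tends to zero. Every $x\in\mathcal X$ satisfies*
$$x\,\vartheta\{g(x)\}=\lambda(d-x).\tag{3}$$

*(c) If $\lambda\le\lambda_*$, then (3) has exactly one solution. For any fixed $d$, $s$ and size distribution, $\mathcal X$ is a single point for all but countably many $\lambda$.*

When $\mathcal X$ is a single point, the last two coordinates in (b) are the constants $\sigma_{\chi e}^2$ and $\sigma_{de}^2$ of [1]. For equal sizes, $\vartheta(\gamma)=1+(n-1)\gamma$, and (3) is the cubic
$$(1+n\lambda)x^3-(2n-1)\lambda dx^2+\{1+\lambda+(n-1)(s+\lambda d^2)\}x-\lambda d=0.\tag{4}$$
The condition $\lambda\le\lambda_*$ covers exposure intraclass correlations up to $0.69$ whenever $\mu\ge2$, and up to $0.85$ when $\mu\ge20$.

### 4.3 Largest Asymptotic Bias

We now fix $\Sigma_w$, $\lambda$ and the size distribution, and leave the between-cluster confounding unrestricted. Every pair $d\in\mathbb R$, $s\ge0$ occurs in the model. To see this, take $a_{0i}=0$, a scalar $B_i$, $\beta_b=\Delta_b\alpha_b$, and an independent $b_{0i}$ with variance $\omega_b$. Define
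$$K=\sup\{|x|:x\in\mathcal X,\ d\in\mathbb R,\ s\ge0\}.$$
Thus $\kappa K$ is the largest limiting difference between LMM and FE. Without within-cluster confounding, it is the largest LMM bias. Write $K_\mu$ for the same quantity when $n$ in (2) is replaced by the constant $\mu$, which need not be an integer.

**Theorem 2.** *Under Assumption A, the following hold.*

*(a) If $\lambda\le\lambda_*$, then for every size distribution*
$$\frac{K^2}{1+K^2}=\lambda\max_{\gamma>0}\frac{\gamma}{\vartheta(\gamma)^2}.$$
*For equal sizes $n$ this gives*
$$K_n=\sqrt{\frac{\lambda}{4(n-1)-\lambda}},\tag{5}$$
*attained at $s=0$ and $d=\pm(1+2/\lambda)K_n$.*

*(b) For every $\lambda>0$ and every size distribution with mean $\mu$, $K\le K_\mu<\infty$.*

*(c) For every $\lambda>0$, $K_\mu^2/(1+K_\mu^2)$ is the supremum of those $\rho\in(0,1)$ for which*
$$\rho\le\frac{\lambda}{4k}\quad\text{and}\quad H(\rho):=\sup_{a\ne0}\frac{\{1-\rho a(2-a)\}^{-k}-1-2k\rho a}{\rho a^2}\le\frac{1+\mu\lambda}{1+\mu\gamma_\rho}.\tag{6}$$
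*Here $\gamma_\rho$ is the smaller root of $\rho(1+k\gamma)^2=\lambda\gamma$. With equal sizes, every $x$ with $|x|<K_\mu$ is the unique minimizer of $\ell$ for some $(d,s)$. For $\mu\ge2$,*
$$\tfrac18\log(1+\lambda)\le(\mu-1)\log(1+K_\mu^2)\le4\log(1+\lambda).\tag{7}$$
*The middle term divided by $\log\lambda$ tends to one as $\lambda\to\infty$, uniformly in $\mu\ge2$.*

*(d) Along any sequence of models with $\mu\to\infty$ and $\mu^{-1}\log(1+\lambda)\to c\in[0,\infty]$, we have $K^2\to e^c-1$. Hence, when $\mu\to\infty$, $K\to0$ if and only if $\log(1+\lambda)=o(\mu)$.*

Table 1 collects the results.

**Table 1.** Weights in (1) and largest absolute asymptotic bias over between-cluster confounders, under the conditions of Theorem 1.

| Method | Weight $\theta$ | Largest absolute bias |
|---|---|---|
| IVA | $Ew/E(w/n)\ge1$ | $\infty$ |
| OLS | $1$ | $\infty$ |
| FE | $0$ | $\lvert\Delta_w\rvert$ |
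| LMM | $1/\vartheta\{g(x)\}$, $x\in\mathcal X$ | $\lvert\Delta_w\rvert+\kappa K$ |

Two consequences refine the conclusions of [1]. First, the LMM bias is not linear in the effect of $B$ on $Y$. Equation (3) and $\vartheta(\gamma)\ge k\gamma$ give $|x|\le(1+K^2)/(k|d-x|)$ for $d\neq0$. The LMM limit therefore returns to the FE limit as $|d|\to\infty$.

Second, the agreement with FE in large clusters is slower than any fixed confounder suggests. For equal sizes and fixed $\lambda$, $s$ and $d\ne0$, equations (3) and (7) give $nx\to\lambda d/(s+\lambda d^2)$. The difference is then of order $n^{-1}$, whereas by (7) the largest difference is of order $n^{-1/2}$.

### 4.4 Finite Samples

We now drop Assumption A. An additive between-cluster confounder changes $Y$ to $Y+Z\psi$ for some $\psi\in\mathbb R^m$. The vector $\psi$ may be any function of the exposures, covariates, sizes and errors. Such a change leaves $\hat\beta_F$ and $S$ unaltered, and we ask how far it can move $\hat\beta_L$.

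Let $\tilde T$ be the residual of the first-stage regression of $T$ on $(C,Z)$, and let $R_F=\|\tilde T\|^2$. Let $G$ be the smallest sum of squares of the cluster coefficients among the least squares solutions of that regression. Let $R_O$ be the residual sum of squares of $T$ on $C$. Put
$$\hat\lambda=\frac{G/m}{R_F/N},\qquad f=\frac{\tilde T}{R_F},\qquad f_l=o_l'f.$$
Thus $\hat\lambda$ compares the spread of the fitted cluster preferences with the within-cluster spread of the exposure. Define
$$\mathcal V=\Big\{v\in\mathbb R^r:\ \sum_l\frac{h\xi_l}{1+h\xi_l}v_l^2\le(1+\|v\|^2)\Big(1-\frac1{D(h)}\Big)\text{ for all }h>0\Big\},$$
$$A=\max_{v\in\mathcal V}\sum_lf_lv_l.$$
The constant $A$ does not involve $Y$. Once the signs of $v_l$ and $f_l$ are matched, finding $A$ is a concave maximization in the variables $v_l^2$ under linear constraints.

**Theorem 3.** *For ML or REML and any data satisfying the rank conditions, the following hold.*

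*(a) $A$ is finite. The LMM estimates obtained from $Y+Z\psi$, over all $\psi\in\mathbb R^m$ and all global maximizers of the likelihood, form exactly the interval*
$$\big[\hat\beta_F-A\sqrt S,\ \hat\beta_F+A\sqrt S\big].$$
*Every interior point arises from a likelihood with a unique global maximizer.*

*(b) The LMM fit satisfies*
$$\begin{aligned}
(\hat\beta_L-\hat\beta_F)^2&\le\frac{N_*\hat\sigma_\chi^2}{R_F}\inf_{h>0}\Big(1-\frac{R_F}{R_O}+\frac{G}{hR_F}\Big)\Big(1-\frac1{D(h)}\Big)\\
&\le\frac{m\hat\sigma_\chi^2}{R_F}\min\{\hat\lambda,\,2\log(1+\hat\lambda)\}.
\end{aligned}$$
*If sizes are equal and $C$ is constant within clusters, the first inequality is an equality for some $\psi$ and some global maximizer.*

*(c) If $\delta=(2m/N_*)\log(1+\bar n/\min_l\xi_l)<1$, then*
$$A^2\le\frac{m\min\{\hat\lambda,\,2\log(1+\hat\lambda)\}}{(1-\delta)N_*R_F}.$$

Part (b) bounds $|\hat\beta_L-\hat\beta_F|$ by $\{2\log(1+\hat\lambda)/\bar n\}^{1/2}$ in units of $\hat\sigma_\chi/(R_F/N)^{1/2}$. In these units, an upper bound of the form suggested by (7) holds even with informative cluster sizes and nonlinear confounding.

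## 5. Numerical Illustration

We evaluate the formulae at the default parameters of [1] with the within-cluster confounder removed. Then $\kappa=1$, $\Delta_w=0$, $\lambda=0.45$, $d=0.8$ and $s=1.072$. Table 2 is computed from (1), (4) and (5), without simulation.

**Table 2.** Asymptotic bias with equal cluster sizes. The FE bias is zero. The last two columns maximize over between-cluster confounding with $\lambda=0.45$.

| $n$ | IVA | OLS | LMM | Largest LMM bias | Least favorable $\Delta_b$ |
|---|---|---|---|---|---|
| 2 | 0.379 | 0.248 | 0.1333 | 0.356 | 1.94 |
| 5 | 0.554 | 0.248 | 0.0535 | 0.170 | 0.93 |
| 20 | 0.720 | 0.248 | 0.0133 | 0.077 | 0.42 |
| 200 | 0.791 | 0.248 | 0.0013 | 0.024 | 0.13 |

At $n=200$, the largest LMM bias is about 18 times its value at the default parameters. It occurs at a much smaller $\Delta_b$, when there is no other between-cluster variation in the outcome error ($s=0$).

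## 6. Discussion

Estimating the variance components by likelihood limits the harm that between-cluster confounding can do to a random-intercept model. In standardized units, the limit depends only on the cluster sizes and on how strongly the exposure is clustered. OLS and IVA have no such limit.

This protection concerns point estimates only. In the setting of (5), the largest difference from FE is at least $\sqrt{m\lambda}/2$ times the nominal FE standard error $\kappa/\sqrt{m(n-1)}$, whatever the cluster size.

Several ingredients of this study are established. Maddala [6] and Mundlak [7] expressed GLS as a combination of within- and between-cluster estimators. Formula (1) with equal sizes and given variance limits is that of [1], and earlier work on omitted confounders includes [3, 8]. Lockwood and McCaffrey [9] studied how mixed models shrink this bias as the number of measurements grows. Multiple likelihood maxima were examined in [2, 6, 10]. We claim no novelty for that phenomenon or for the polynomial form of the balanced likelihood equations. Theorem 1 follows White's approach to misspecified likelihoods [11], and the spectral representation behind Theorem 3 is standard [4, 5].

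Other work assesses confounding from the observed fit, as in the Hausman test [12] and the diagnostic of Karl and Zimmerman [13], or from a postulated confounder strength [14]. To our knowledge, the extremal results in Theorems 2 and 3, which allow confounders of any strength and refit the variance components, are new.

Our results concern one random intercept and global maximizers of the likelihood. Software that stops at a local maximum need not obey the bounds. Theorems 1 and 2 assume a homogeneous linear effect. For unequal sizes with $\lambda>\lambda_*$, we give bounds and limits for $K$ but no exact formula. Random slopes and non-continuous outcomes remain to be studied.

## Appendix: Bias Derivations

### A.1 Limits of the Four Estimators

**The determinant.** The $\xi_l$ are the positive eigenvalues of $Z'MZ$, which is $\operatorname{diag}(n_i)$ minus a positive semidefinite matrix of rank at most $p$. Order the sizes as $n_{(1)}\ge n_{(2)}\ge\cdots$. Weyl's eigenvalue inequalities give, for both ML and REML,
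$$\sum_{i>p}\log(1+n_{(i)}\gamma)\le N_*\log D(\gamma)\le\sum_i\log(1+n_i\gamma)\le m\log(1+\bar n\gamma).\tag{A1}$$
The last step is Jensen's inequality. These bounds hold for any data.

In the rest of this subsection, Assumption A holds and limits are almost sure. Since $n_{(1)}\le N=O(m)$, (A1) gives $(N_*/m)\log D(\gamma)\to E\log(1+n\gamma)$.

Monotone functions that converge on the rationals to a continuous limit converge uniformly on compact sets. This applies to the limit just obtained. It also applies to $m^{-1}z'V_\gamma^{-1}z$ whenever $z$ stacks independent, identically distributed, square-integrable cluster vectors. Polarization extends it to cross-products.

**FE.** Let $t$ and $u$ stack $t_i^b+t_{ij}^w$ and $u_i^b+u_{ij}^w$. Let $\dagger$ denote centering within clusters. Delete columns of $C^\dagger$ that are almost surely fixed linear combinations of the others, so that its expected Gram matrix is nonsingular.

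The cross-products of $C^\dagger$ with $t$ and $u$ are $o(m)$. The projections of $t$ and $u$ on $\operatorname{col}(C^\dagger)$ therefore have squared length $o(m)$. Also $m^{-1}(t^\dagger,u^\dagger)'(t^\dagger,u^\dagger)\to k\Sigma_w$. Hence
$$\hat\beta_F-\beta\to\Delta_w,\qquad R_F/m\to k\tau_w,\qquad S/m\to k\omega_w>0.$$
As $C'C/m$ has a nonsingular limit, the rank conditions hold for all large $m$.

**IVA.** The fitted exposure is $C\alpha_c$ plus the cluster means of $t$, up to a vector of squared length $o(m)$. Since $\|V_\gamma^{-1}\|\le1$, this remainder does not affect the limit. Cross-products of $C$ with the unmeasured terms have mean zero. The limiting bias is therefore
$$\frac{E(w\bar t_i\bar u_i)}{E(w\bar t_i^2)}=\frac{\tau_b\Delta_bEw+\tau_w\Delta_wE(w/n)}{\tau_bEw+\tau_wE(w/n)},$$
which is (1) with the stated weight.

**OLS and LMM.** At the trial slope $\beta+\Delta_w+\kappa x$, the residual is $u-(\Delta_w+\kappa x)t+C\zeta$, where $\zeta$ is a free coefficient. Within a cluster, the unmeasured part has conditional covariance $\omega_w(1+x^2)\{I+g(x)J_nJ_n'\}$, where $J_n$ is a vector of ones.

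The GLS criterion divided by $m$ thus converges to a positive definite quadratic form in $\zeta$ plus
$$\omega_w(1+x^2)\Big[k+E\frac{1+ng(x)}{1+n\gamma}\Big].\tag{A2}$$
The limit is a strictly convex quadratic in $(x,\zeta)$ with coefficients continuous in $\gamma$. The minimum and the minimizer consequently converge uniformly on compact sets of $\gamma$. At $\gamma=0$ the minimizer is $x=\lambda d/(1+\lambda)$, which gives the OLS limit and completes Theorem 1(a).

By (A1) and the optimality of $\hat\gamma$,
$$(m-p)\log(1+\hat\gamma)\le N_*\log D(\hat\gamma)\le N_*\log\{Q(0)/S\}.$$
So $\hat\gamma$ is bounded, and hence so is $\hat x=(\hat\beta_L-\beta-\Delta_w)/\kappa$. Every subsequential limit of $(\hat x,\hat\gamma)$ minimizes
$$\Lambda(x,\gamma)=\mu\log(1+x^2)+\mu\log\Big[\frac k\mu+\frac1\mu E\frac{1+ng(x)}{1+n\gamma}\Big]+E\log(1+n\gamma).$$

By Jensen's inequality, the middle term is at least $E\log[\{1+ng(x)\}/(1+n\gamma)]$. Because $k>0$, equality holds exactly when the ratio equals one, that is, when $\gamma=g(x)$. Thus $\Lambda(x,\gamma)\ge\ell(x)$, with equality exactly at $\gamma=g(x)$.

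Every subsequential limit therefore has $x\in\mathcal X$ and $\gamma=g(x)$. At such a point (A2) equals $\mu\omega_w(1+x^2)$, which gives both variance limits in Theorem 1(b). Equation (3) is derived next.

### A.2 Stationary Points and Uniqueness

In this subsection and the next, $n\ge1$ need not be an integer. We first show that, for $\gamma>0$,
$$\vartheta\ge1+k\gamma,\qquad0<\gamma\vartheta'\le\vartheta-1.\tag{A3}$$
Jensen's inequality gives $Ew\le\mu/(1+\mu\gamma)$, which is the first claim. Since $\partial w/\partial\gamma=-w^2$, we have $\vartheta'=\mu E(w^2)/(Ew)^2-1>0$. By Cauchy–Schwarz,
$$Ew-\gamma E(w^2)=E(w^2/n)\ge(Ew)^2/\mu.$$
Multiplying by $\mu/(Ew)^2$ gives the remaining claim. Note also that $\vartheta(0)=1$.

Differentiating (2), with $w$ evaluated at $\gamma=g(x)$, gives
$$\ell'(x)=\frac{2Ew}{1+x^2}F(x),\qquad F(x)=x\vartheta\{g(x)\}-\lambda(d-x).$$
This proves (3). If $d=0$, its only solution is zero. By symmetry we may assume $d>0$. Then all solutions lie in $(0,d)$, where $g>0$.

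Fix $x>0$ and let $\rho=x^2/(1+x^2)$. The point $x$ solves (3) with $g(x)=\gamma$ exactly when
$$d=x\{1+\vartheta(\gamma)/\lambda\},\qquad s=(1+x^2)\{\gamma-\rho\vartheta(\gamma)^2/\lambda\}.\tag{A4}$$
The requirement $s\ge0$ is equivalent to
$$\rho\le\lambda\gamma/\vartheta(\gamma)^2.\tag{A5}$$

At a solution, $g'(x)=-2x(\vartheta+\gamma)/(1+x^2)$, so
$$F'(x)=\vartheta+\lambda-2\rho\vartheta'\cdot(\vartheta+\gamma).$$
Put $\Gamma=\vartheta-1$. By (A3) and (A5), $\rho\vartheta'\le\lambda\Gamma/\vartheta^2$ and $\gamma\le\Gamma/k$. Hence
$$\begin{aligned}
\vartheta^2F'(x)&\ge(1+\Gamma)^3+\lambda(1+\Gamma)^2-2\lambda\Gamma(1+\Gamma+\Gamma/k)\\
&=(1+\Gamma)^3+\lambda-\lambda\frac{\mu+1}{\mu-1}\Gamma^2.
\end{aligned}$$
The arithmetic–geometric mean inequality gives $(1+\Gamma)^3\ge27\Gamma^2/4$. If $\lambda\le\lambda_*$, then $F'>0$ at every zero of $F$. Since $F(0)<0<F(d)$, there is exactly one zero.

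For general $\lambda$, put $z_n(x)=n(d-x)^2/(1+x^2+ns)$, which strictly decreases on $[0,d]$. For $\lambda_2>\lambda_1$, the difference
$$\ell_{\lambda_2}(x)-\ell_{\lambda_1}(x)=E\log\frac{1+\lambda_2z_n(x)}{1+\lambda_1z_n(x)}$$
also strictly decreases there. Every minimizer for $\lambda_2$ is therefore at least as large as every minimizer for $\lambda_1$. The open intervals $(\min\mathcal X,\max\mathcal X)$ for different $\lambda$ are disjoint, so only countably many are nonempty. This proves Theorem 1(c), and also shows that $K$ is nondecreasing in $\lambda$. ∎

### A.3 Proof of Theorem 2

**Part (a).** By (A3), $\gamma/\vartheta^2\le\gamma/(1+k\gamma)^2\le1/(4k)$. The function $\gamma/\vartheta^2$ is continuous and vanishes at zero and infinity, so it attains its maximum. Let $\rho_*$ be $\lambda$ times that maximum. Then $\rho_*<1$ because $\lambda_*<4k$.

By (A5), every minimizer has $\rho\le\rho_*$. Conversely, take $\rho=\rho_*$ and a maximizing $\gamma$ in (A4). This gives $s=0$ and a solution of (3), which is the unique minimizer by Theorem 1(c). For constant $n$, the maximum occurs at $\gamma=1/k$, where $\vartheta=2$. This gives (5) and the stated $d$.

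**The comparison in (b).** Suppose $n$ is not constant. Let $\Phi(\gamma)=E\log(1+n\gamma)$ and $\Phi_\mu(\gamma)=\log(1+\mu\gamma)$. Jensen's inequality gives $\Phi'<\Phi_\mu'$ on $(0,\infty)$.

For the same $d>0$ and $s$, let $x$ and $x_0$ be minimizers under the given sizes and under the constant size $\mu$. If $x>x_0$, optimality of $x$ gives
$$\Phi\{g(x_0)\}-\Phi\{g(x)\}\ge\mu\log\frac{1+x^2}{1+x_0^2}>0.$$
Thus $g(x_0)>g(x)$, and replacing $\Phi$ by $\Phi_\mu$ makes the first inequality strict. This contradicts the optimality of $x_0$. Hence $K\le K_\mu$. Finiteness is shown below.

**The exact value in (c).** Let $n\equiv\mu$ and fix $x>0$. Values of $\gamma$ satisfying (A5) exist exactly when $\rho\le\lambda/(4k)$, and the smallest is $\gamma_\rho$. For the parameters (A4),
$$e^{\ell\{(1-a)x\}-\ell(x)}=\{1-\rho a(2-a)\}^k\Big\{1+2k\rho a+\rho\frac{1+\mu\lambda}{1+\mu\gamma}a^2\Big\}.$$
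To verify this, write $e^{\ell(y)}=(1+y^2)^k\{1+y^2+\mu s+\mu\lambda(d-y)^2\}$. The second factor has leading coefficient $1+\mu\lambda$ and equals $(1+x^2)(1+\mu\gamma)$ at $y=x$. The linear coefficient $2k\rho$ is then forced by $\ell'(x)=0$.

Thus $x$ is a global minimizer exactly when $H(\rho)\le(1+\mu\lambda)/(1+\mu\gamma)$, and it is unique if the inequality is strict. The right side is largest at $\gamma_\rho$, which proves (6).

Next let $\phi(z)=(1-z)^{-k}-1-kz$, which is convex on $z<1$ and vanishes at zero. Then
$$H(\rho)=-k+\sup_{a\ne0}\frac{\phi\{\rho a(2-a)\}}{\rho a^2}$$
is nondecreasing in $\rho$, while $\gamma_\rho$ is strictly increasing. So (6) holds strictly for all $\rho$ below the supremum. This gives uniqueness for $0<x<K_\mu$. Negative $x$ follows by symmetry, and $x=0$ by taking $d=0$.

**Upper bounds.** Setting $a=1$ in (6) gives
$$(1-\rho)^{-k}-1\le\rho(2k+1+\mu\lambda).$$
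This keeps $\rho$ away from one, so $K_\mu<\infty$.

Let $\mu\ge2$ and $L=k\log(1+K_\mu^2)$. At the supremum, $L=-k\log(1-\rho)\ge k\rho$. Since $k\ge1$, we obtain
$$e^L-1\le L(3+2\lambda).\tag{A6}$$
As $(e^L-1)/L\ge e^{L/2}$, it follows that $L\le2\log(3+2\lambda)$. For $\lambda\ge2$ this is at most $4\log(1+\lambda)$. Substituting it back into (A6) gives $L\le\{1+o(1)\}\log\lambda$ as $\lambda\to\infty$, uniformly in $\mu\ge2$.

For $\lambda\le2<\lambda_*$, part (a) gives $L=-k\log\{1-\lambda/(4k)\}$. Therefore
$$\lambda/4\le L\le-\log(1-\lambda/4)\le\log(1+\lambda).\tag{A7}$$

**Lower bounds.** Consider any size distribution with $n\ge n_0\ge1$ almost surely. Take $s=0$ and $d>0$. Every minimizer $x$ satisfies
$$\log\{1+n_0\lambda(d-x)^2\}\le\ell(x)\le\ell(d)=\mu\log(1+d^2).$$
Hence $n_0\lambda(d-x)^2\le(1+d^2)^\mu-1\le\mu d^2(1+d^2)^k$.

Given $\varepsilon\in(0,1)$ with $\varepsilon^2\lambda n_0/\mu>1$, choose $d$ so that $(1+d^2)^k=\varepsilon^2\lambda n_0/\mu$. Then $x\ge(1-\varepsilon)d$, and concavity of the logarithm gives
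$$k\log(1+K^2)\ge(1-\varepsilon)^2\log(\varepsilon^2\lambda n_0/\mu).\tag{A8}$$
If $\varepsilon^2\lambda n_0/\mu\le1$, then (A8) is trivial.

For constant size, take $n_0=\mu$. Letting $\lambda\to\infty$ and then $\varepsilon\to0$ completes the uniform limit in (c). The lower bound in (7) follows in three ranges:

- For $\lambda\le2$, use (A7).
- For $2\le\lambda\le53$, monotonicity in $\lambda$ and (A7) give $L\ge1/2>\frac18\log54$.
- For $\lambda\ge53$, (A8) with $\varepsilon=1/3$ gives $L\ge\frac49\log(\lambda/9)\ge\frac18\log(1+\lambda)$.

**Part (d).** If $c=0$, part (b) and (7) give $K\to0$. If $c>0$, then $\lambda\to\infty$, and parts (b) and (c) give $\limsup\log(1+K^2)\le c$. Inequality (A8) with $n_0=1$ gives $\liminf\log(1+K^2)\ge(1-\varepsilon)^2c$ for every $\varepsilon$. The final equivalence follows by passing to subsequences. ∎

### A.4 Proof of Theorem 3

**Spectral form.** Let the columns of $U$ be an orthonormal basis of $\operatorname{col}(X)^\perp$. We use the standard identity [4], valid for positive definite $V$,
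$$V^{-1}-V^{-1}X(X'V^{-1}X)^{-1}X'V^{-1}=U(U'VU)^{-1}U'.$$
Put $y_l=o_l'Y/\sqrt S$ and $q_y(\gamma)=1+\sum_ly_l^2/(1+\gamma\xi_l)$. The identity gives $Q(\gamma)=Sq_y(\gamma)$. It also shows that the GLS residual $e$ at $\hat\gamma$ satisfies
$$V_{\hat\gamma}^{-1}e=e_F+\sqrt S\sum_lv_lo_l,\qquad v_l=\frac{y_l}{1+\hat\gamma\xi_l},$$
where $e_F$ is the FE residual.

Now $f'Z=0$, $f'X=(1,0,\dots,0)$, $f'Y=\hat\beta_F$ and $f'e_F=0$. In particular $f'V_{\hat\gamma}^{-1}=f'$. Therefore
$$\hat\beta_F-\hat\beta_L=\sqrt S\sum_lf_lv_l,\qquad S(1+\|v\|^2)\le Q(\hat\gamma)=N_*\hat\sigma_\chi^2.\tag{A9}$$

By definition, $v\in\mathcal V$ exactly when zero minimizes $q_vD$. The main step is to show that the vector $v$ in (A9) always lies in $\mathcal V$. In statistical terms, if the predicted random intercepts are subtracted from the outcome and the model is refitted, zero intercept variance is a global optimum.

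**A determinant inequality.** For all $h,\gamma\ge0$,
$$D\{h+\gamma D(h)\}\le D(h)D(\gamma).\tag{A10}$$
To prove this, write $D(h)=\prod_{j=1}^{N_*}(1+h\nu_j)^{1/N_*}$, padding the list of $n_i$ or $\xi_l$ with zeros. Put $z_j=\nu_j/(1+h\nu_j)$, with average $\bar z$. Then
$$\log\frac{D\{h+\gamma D(h)\}}{D(h)}=\frac1{N_*}\sum_j\log\{1+\gamma D(h)z_j\}.$$
At $h=0$ this equals $\log D(\gamma)$. Since $D'=D\bar z$ and $z_j'=-z_j^2$, its derivative in $h$ is
$$\frac1{N_*}\sum_j\frac{\gamma D(h)z_j}{1+\gamma D(h)z_j}(\bar z-z_j).$$
This is minus the empirical covariance of $z_j$ with a nondecreasing function of $z_j$. It is therefore nonpositive, which proves (A10).

**Membership in $\mathcal V$.** If $\hat\gamma=0$, then $v=y\in\mathcal V$. Otherwise write $\gamma=\hat\gamma$ and $P=\gamma\sum_l\xi_lv_l^2$, so that $q_y(\gamma)=q_v(0)+P$. For $h>0$ and $\gamma_h=h+\gamma D(h)$, Cauchy–Schwarz gives
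$$\frac{(1+\gamma\xi_l)^2}{1+\gamma_h\xi_l}\le\frac1{1+h\xi_l}+\frac{\gamma\xi_l}{D(h)}.$$
Multiplying by $v_l^2$ and summing yields $q_y(\gamma_h)\le q_v(h)+P/D(h)$. Optimality of $\gamma$ and (A10) now imply
$$\{q_v(0)+P\}D(\gamma)\le q_y(\gamma_h)D(\gamma_h)\le\{q_v(h)D(h)+P\}D(\gamma).$$
Hence $q_v(0)\le q_v(h)D(h)$ for every $h$, so $v\in\mathcal V$.

**Part (a).** Since $S>0$, we have $m<N$ and $r<N-p$. Thus $D(h)=o(h)$ as $h\to\infty$. For one large $h$, every $h\xi_l/(1+h\xi_l)$ exceeds $1-1/D(h)$, and the corresponding constraint bounds $\|v\|$. So $\mathcal V$ is compact and symmetric. By (A9), every LMM estimate lies in the stated interval.

Conversely, the $o_l$ span $\operatorname{col}(MZ)$. A suitable $\psi$ therefore makes $y$ equal to any prescribed vector in $\mathbb R^r$, without changing $S$ or $\hat\beta_F$. Let $v^*$ attain $A$, and take $y=cv^*$ with $|c|\le1$. This vector satisfies all the constraints of $\mathcal V$, strictly if $|c|<1$. Thus $\hat\gamma=0$ is a global optimum, unique when $|c|<1$, and $\hat\beta_L=\hat\beta_F-cA\sqrt S$.

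**Part (b).** We have $f\in\operatorname{col}(X,Z)$ and $\|f\|^2=1/R_F$. The projection of $f$ on $\operatorname{col}(X)$ has squared length $[(X'X)^{-1}]_{11}=1/R_O$. Hence
$$\sum_lf_l^2=1/R_F-1/R_O.$$

Next, $\sum_lf_l^2/\xi_l$ is the smallest $\|z\|^2$ subject to $MZz=Mf$. This constraint says that $f-Zz\in\operatorname{col}(X)$. Multiplying by $f'$ shows that the coefficient of $T$ in $f-Zz$ must be $1/R_F$. The constraint therefore holds exactly when $-R_Fz$ is a vector of first-stage cluster coefficients, so
$$\sum_lf_l^2/\xi_l=G/R_F^2.$$

For $v\in\mathcal V$, Cauchy–Schwarz with weights $h\xi_l/(1+h\xi_l)$ now gives
$$\Big(\sum_lf_lv_l\Big)^2\le\frac{1+\|v\|^2}{R_F}\inf_{h>0}\Big(1-\frac{R_F}{R_O}+\frac G{hR_F}\Big)\Big(1-\frac1{D(h)}\Big).\tag{A11}$$
Together with (A9), this is the first inequality.

By (A1), $1-1/D(h)\le\log D(h)\le(m/N_*)\log(1+\bar nh)$. The infimum in (A11) is thus at most
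$$\frac m{N_*}\inf_{a>0}\Big(1+\frac{\hat\lambda}{a}\Big)\log(1+a)\le\frac m{N_*}\min\{\hat\lambda,\,2\log(1+\hat\lambda)\},\tag{A12}$$
as seen by letting $a\to0$ or taking $a=\hat\lambda$. This is the second inequality.

For the equality statement, suppose sizes are equal and $C$ is constant within clusters. If $G=0$, both sides vanish. Otherwise let $\hat c$ be the shortest vector of first-stage cluster coefficients. Since $Z'Z=nI$, the vector $Z\hat c$ is orthogonal to $\operatorname{col}(C)$, and the residual of $T$ on $C$ is $\tilde T+Z\hat c$. It follows that
$$Z'MZ\hat c=n(1-nG/R_O)\hat c=n(R_F/R_O)\hat c.$$
So $Mf=-MZ\hat c/R_F$ is an eigenvector of $MZZ'M$, and we may take $o_1$ proportional to it.

Choose $y=(v_1,0,\dots,0)$ with $v_1$ as large as $\mathcal V$ permits. Then
$$\frac{v_1^2}{1+v_1^2}=\inf_{h>0}\Big(1+\frac1{h\xi_1}\Big)\Big(1-\frac1{D(h)}\Big).$$
At the global optimum $\hat\gamma=0$, both (A9) and (A11) hold with equality.

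**Part (c).** Take $h=1/\min_l\xi_l$ in the definition of $\mathcal V$. By (A1), $\|v\|^2\le\delta(1+\|v\|^2)$, so $1+\|v\|^2\le1/(1-\delta)$. Substituting this and (A12) into (A11) completes the proof. ∎
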